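\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\comp}{\operatorname{comp}}
\newcommand{\ed}{\operatorname{ed}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Smoothed Graph Alignment via Lifted Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph alignment asks for the hidden vertex correspondence between two noisy copies of a graph. Efficient algorithms that tolerate an arbitrary constant noise level are known for a few specific random models. We show that, for dense graphs, no such model is needed. For every $\epsilon>0$ we give a polynomial-time algorithm, built on two convex programs, that exactly aligns every robustly asymmetric graph unless many rows of its adjacency matrix are close to those of one of $e^{\epsilon n^2}$ fixed matrices. A small random perturbation takes any input away from such a family. In particular, let $A$ be an \emph{arbitrary unknown} symmetric matrix plus a GOE matrix, and let $B$ be a relabeling of $A+E+\sigma Z$, where $E$ is adversarial and $Z$ is an independent GOE matrix. We recover the relabeling in polynomial time for every constant $\sigma$, provided the rows of $E$ have norm at most $\tau<1/\sqrt2$. The constant $1/\sqrt2$ is optimal. We prove a corresponding result, also with an optimal threshold, for all random graphs whose edges are independent with probabilities bounded away from $0$ and $1$. The method allows dependent edges, and it approximates the edit distance between a smoothed graph and any other graph within a constant factor.
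\end{abstract}

\section{Introduction}
Let $A$ and $B$ be the weighted adjacency matrices of two graphs on $[n]$. To align the graphs is to find the relabeling that makes them most alike. This is usually written as the quadratic assignment problem
\begin{align}
\min_{X\in\calP_n}\|AX-XB\|_F^2, \label{eq:qap}
\end{align}
where $\calP_n$ is the set of permutation matrices. Approximating \eqref{eq:qap} within any constant factor is NP-hard \cite{akkv}. A standard remedy is the Birkhoff relaxation, which replaces $\calP_n$ by the set $\calB_n$ of doubly stochastic matrices.

Varma, Waldspurger and Massouli\'e \cite{vwm} analyze this relaxation in the Gaussian Wigner model. There $B$ is a relabeling of $A+\sigma Z$, and $A,Z$ are independent GOE matrices, with variance $1/n$ off the diagonal and $2/n$ on it. They prove that the minimizer is close to the true permutation for $\sigma\le n^{-1-\epsilon}$ and far from it for $\sigma\ge n^{-1/2+\epsilon}$. The transition was later located at $n^{-1/2+o(1)}$ \cite{mvvw}.

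Two questions run through \cite{vwm}. How much noise can convex optimization, followed by post-processing, tolerate? And how far can one go beyond GOE inputs? The second matters because the applications that motivate the relaxation, such as shape matching, have structured inputs, whereas the analysis relies on the eigenvalue gaps and the uniformly distributed eigenvectors of a GOE matrix. The relaxation itself is also sensitive to structure. Suppose that $B\mathbf 1=0$. Then every $X\in\calB_n$ satisfies
\[
\|AX-XB\|_F^2\ge\|(AX-XB)\mathbf 1\|^2/n=\|A\mathbf 1\|^2/n,
\]
and equality holds at the uninformative matrix $\mathbf 1\mathbf 1^T/n$.

We answer both questions for a lifted relaxation. Every constant noise level can be tolerated, and the GOE assumption can be replaced by two deterministic conditions: the graph is robustly asymmetric, and it cannot be compressed.

\subsection{Noisy Copy Model}
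We allow complex entries, which will only be needed for Corollary~\ref{cor:gauss}. For vectors and matrices we use the real inner product $\langle x,y\rangle=\re\sum_a x_a\bar y_a$. We write $M_i$ for the $i$th row of $M$, $\|M\|_2$ for its operator norm, and $M^\pi$ for the matrix with entries $M_{\pi(i)\pi(j)}$.

Fix two deterministic symmetric matrices $P$ and $Q$. One should think of $P$ as the underlying graph and of $Q$ as an adversarially edited version of it. Let $A$ and $B^\circ$ be independent random symmetric matrices, each with independent entries on and above the diagonal, such that
\begin{align}
\bbE A=P,\qquad \bbE B^\circ=Q,\qquad |A_{ij}|\le n^{-1/2},\qquad |B^\circ_{ij}|\le n^{-1/2}. \label{eq:model}
\end{align}
We observe $A$ and $B=(B^\circ)^{\pi^\star}$, and we want to find the permutation $\pi^\star$. The matrices $P,Q$ and the laws of the entries are unknown.

Fix $\gamma>0$. A vertex $i$ is \emph{separated} if
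\begin{align}
\langle P_i-P_k,Q_i\rangle\ge\gamma\quad\text{for all }k\ne i. \label{eq:sep}
\end{align}
Let $U_\pi$ be the set of vertices moved by $\pi$. The pair $(P,Q)$ is \emph{rigid} if all vertices are separated and
\begin{align}
\sum_{i\in U_\pi}\langle P_i-P^\pi_i,Q_i\rangle\ge\gamma|U_\pi|\quad\text{for all permutations }\pi. \label{eq:rigid}
\end{align}
When $P=Q$ encodes a graph by signs, rigidity is robust asymmetry: moving $k$ vertices creates $\Omega(kn)$ mismatched pairs. It makes $\pi^\star$ identifiable, but gives no efficient way to find it. Under the normalization \eqref{eq:model}, more noise means a smaller $\gamma$.

\subsection{Main Contributions}
Our main result, Theorem~\ref{thm:main}, says that a rigid input can be either aligned or compressed. There is a family $\calM$ of at most $e^{\epsilon n^2}$ matrices, fixed in advance, such that $\pi^\star$ is recovered in polynomial time unless many rows of $P$ are close to the rows of one member of $\calM$. The exponent of the running time is only logarithmic in $1/\epsilon$.

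A union bound over $\calM$ then replaces the model-specific part of the analysis. This gives a smoothed analysis \cite{st} of graph alignment at every constant noise level. It applies to an arbitrary real matrix with a Gaussian perturbation (Corollary~\ref{cor:gauss}), and to every random graph whose edges are slightly unpredictable, even if they are dependent (Corollary~\ref{cor:graph}). For independent entries, the amount of adversarial noise that we tolerate is optimal. We also obtain a constant-factor approximation of \eqref{eq:qap} when one graph is smoothed and the other is arbitrary (Corollary~\ref{cor:edit}), and partial recovery for all but $e^{\epsilon n^2}$ graphs without near-twins (Corollary~\ref{cor:count}).

These results concern the lifted relaxation. They do not determine the noise level at which rounding the unmodified Birkhoff relaxation stops working.

\subsection{Related Work}
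The closest work is that of Ding and Li \cite{dl1,dl2}, who align Gaussian matrices, and Erd\H os--R\'enyi graphs of polynomial degree, at any constant correlation. The main result of \cite{dl1} is the case $A_0=E=0$ of Corollary~\ref{cor:gauss}. Li \cite{li} adds an adversary who corrupts a principal minor of size $o(n/\log^{20}n)$ in each matrix. Huang, Jiao, Li and Li \cite{hjll} recently reached every constant correlation for random geometric graphs. These analyses use the law of the underlying graph. Tree counting works above a correlation threshold, for Erd\H os--R\'enyi graphs \cite{mwxy} and for block models \cite{cr}. For general edge probabilities, Ding, Fei and Wang \cite{dfw} require inverse polylogarithmic noise. Table~\ref{tab} gives a summary. Several of these works cover sparse graphs, which we do not, and our corollaries do not cover the models of \cite{li,hjll}.

\begin{table}[h]
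\centering
\begin{tabular}{|l|l|l|c|}
\hline
\textbf{Paper} & \textbf{Algorithm} & \textbf{Underlying graph} & \textbf{Noise}\\
\hline
\cite{vwm} & Birkhoff relaxation & GOE & $n^{-1-\epsilon}$\\
\cite{mvvw} & Birkhoff relaxation & GOE & $o(n^{-1/2}/\log^4 n)$\\
\cite{fmwx} & Regularized relaxation & GOE & $O(1/\log n)$\\
\cite{dfw} & Degree profiles & Independent edges & $1/\mathrm{polylog}(n)$\\
\cite{dl1} & Seeded iteration & GOE & Any constant\\
This paper & Lifted relaxation & Any rigid incompressible graph & Any constant\\
\hline
\end{tabular}
\caption{Some polynomial-time guarantees for graph alignment.}
\label{tab}
\end{table}

In the worst case, Arora, Frieze and Kaplan \cite{afk} approximate the edit distance to within $\epsilon n^2$ in time $n^{O(\epsilon^{-2}\log n)}$. Dahan, Grohe, Neuen and Novotn\'y \cite{dgnn} achieve polynomial time for graphs of bounded VC dimension. Such graphs are highly compressible, so their result and ours treat opposite cases. The smoothed analyses in \cite{grs,akm} allow much smaller perturbations than ours, but concern exact isomorphism.

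We borrow several ideas. Enumerating a constant number of seed pairs is the first step of \cite{dl1}, and enumerating $O(\log n)$ of them is the basis of \cite{afk}. Lifted relaxations of \eqref{eq:qap} go back to \cite{zkrw}. The moment constraints that we keep, and the fourth-moment truncation in Section~\ref{sec:compress}, come from the noncommutative Grothendieck inequality \cite{nrv}. Choosing a relaxed solution of minimum norm is a device from list-decodable regression \cite{kkk,ry}. Our splitting of $A$ into two parts follows the convex approach to decomposition theorems \cite{gowers}. The new ingredient is Lemma~\ref{lem:compress}, which links the relaxation to entropy.

\section{Main Result}
Given a set $\calM$ of $n\times n$ matrices, define the number of compressible rows by
\begin{align*}
\comp(P,Q)=\max_{M\in\calM}\#\big\{i:\ \|P_i-M_i\|\le\|P_i-Q_i\|+\gamma\big\}.
\end{align*}
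Thus a row of $P$ is compressible if $M$ approximates it almost as well as $Q$ does.

\begin{theorem}\label{thm:main}
Fix $\gamma,\epsilon\in(0,1/2]$. There are a constant $\xi>0$ and, for each large $n$, a set $\calM$ of at most $e^{\epsilon n^2}$ matrices, depending only on $n,\gamma,\epsilon$, with the following property. The randomized algorithm of Section~\ref{sec:algo} runs in time $n^{O(\gamma^{-2}\log(1/(\gamma\epsilon)))}$, produces a list of candidate permutations, and selects one of them, $\hat\pi$. Suppose that the number $u$ of non-separated vertices is at most $\xi n$. Then the following hold with probability $1-o(1)$, uniformly over the model \eqref{eq:model} and over $\pi^\star$.
\begin{itemize}
\item \textbf{Partial Recovery:} If $\comp(P,Q)\le(1-\gamma)n$, some candidate agrees with $\pi^\star$ on at least $\xi n$ vertices.
\item \textbf{Full Recovery:} If $\comp(P,Q)\le\gamma n/64$, some candidate differs from $\pi^\star$ on at most $2u$ vertices. If moreover $(P,Q)$ is rigid, then $\hat\pi=\pi^\star$.
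\end{itemize}
\end{theorem}

The set $\calM$ appears only in the analysis. Our first consequence is for the Gaussian Wigner model with an arbitrary mean.

\begin{corollary}\label{cor:gauss}
Fix $\sigma\ge0$ and $\tau<1/\sqrt2$. Let $A=A_0+W$, where $A_0$ is any real symmetric matrix and $W$ is a GOE matrix. Let $E$ be any real symmetric matrix, possibly depending on $A$, with $\max_i\|E_i\|\le\tau$. Let $B=(A+E+\sigma Z)^{\pi^\star}$, where $Z$ is a GOE matrix independent of $(A,E)$. There is an algorithm, depending only on $\sigma$ and $\tau$, that recovers $\pi^\star$ from $(A,B)$ in polynomial time with probability $1-o(1)$.
\end{corollary}

No bound on $A_0$ is required. The perturbation $W$ may therefore be arbitrarily small compared with $A_0$, provided the noise is measured on the scale of $W$.

We turn to unweighted graphs. A \emph{noisy copy} of a graph is obtained by reporting each edge as an edge with probability $q_1$, and each non-edge as an edge with probability $q_0$, independently. Here $0\le q_0<q_1\le1$ are known constants. This includes subsampling, random flips and the noiseless case. As in the semi-random model of \cite{bs}, call a random graph \emph{$\delta$-unpredictable} if, in some fixed order of the vertex pairs, each pair is an edge with probability in $[\delta,1-\delta]$ conditionally on the earlier ones. Examples are an arbitrary graph with each pair flipped with probability $\delta$, all block, graphon and latent position models with edge probabilities in $[\delta,1-\delta]$, and dense exponential random graphs with fixed parameters.

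\begin{corollary}\label{cor:graph}
Fix $\delta\in(0,1/2]$ and let $G$ be $\delta$-unpredictable. Fix $\beta<\delta(1-\delta)$ if the edges of $G$ are independent, and $\beta<\delta(1-\delta)/2$ otherwise. Let an adversary obtain $H$ from $G$ by changing at most $\beta n$ pairs at each vertex. From a noisy copy of $G$ and an independent, relabeled noisy copy of $H$, the relabeling can be recovered in polynomial time with probability $1-o(1)$, without knowing the law of $G$.
\end{corollary}

The thresholds $1/\sqrt2$ and $\delta(1-\delta)$ cannot be increased, even with unlimited computation (Appendix~\ref{app:sharp}). Next, let $\ed(G,H)$ be the least number of mismatched pairs over all bijections between two graphs $G$ and $H$ on $[n]$.

\begin{corollary}\label{cor:edit}
For each $\delta\in(0,1/2]$ there are a constant $C_\delta$ and a randomized polynomial-time algorithm such that a $\delta$-unpredictable graph $G$ has the following property with probability $1-o(1)$. For every graph $H$, the algorithm returns, with probability $1-o(1)$, a bijection with at most $C_\delta\ed(G,H)$ mismatched pairs.
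\end{corollary}

\begin{corollary}\label{cor:count}
Fix $\epsilon,\beta\in(0,1)$. Consider the graphs on $[n]$ in which any two neighborhoods differ in at least $\beta n$ vertices. There is a polynomial-time algorithm with the following guarantee for all but $e^{\epsilon n^2}$ of these graphs. Given two independent noisy copies, one of them relabeled, it outputs a list of permutations, and with probability $1-o(1)$ one of them is correct on $\Omega(n)$ vertices.
\end{corollary}

The four corollaries are proved in Appendix~\ref{app:cor}.

\subsection{The Lifted Relaxation}\label{sec:algo}
Let $S\subseteq[n]^2$ be a set of allowed pairs. Consider centered, jointly Gaussian real $n\times n$ matrices $X,Y$ that vanish outside $S$ and satisfy
\begin{align}
\bbE XX^T\preceq I,\qquad\bbE X^TX\preceq I,\qquad\bbE YY^T\preceq I,\qquad\bbE Y^TY\preceq I. \label{eq:lift}
\end{align}
Let $\calC(S)$ be the set of their cross-covariances $C=\bbE[Y\otimes X]$, that is, of the arrays $C_{(k,j),(l,h)}=\bbE[Y_{kj}X_{lh}]$. The constraints \eqref{eq:lift} are linear matrix inequalities in the covariance of $(X,Y)$. So $\calC(S)$ is a compact convex set with a semidefinite representation of polynomial size. It contains $0$, and its elements satisfy $\|C\|_F\le\bbE[\|Y\|_F\|X\|_F]\le n$. Each $C$ defines a linear map and its adjoint,
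\begin{align*}
C[B]=\bbE[YBX^T],\qquad C^*[\Gamma]=\bbE[Y^T\Gamma X],
\end{align*}
both of Hilbert--Schmidt norm $\|C\|_F$. A permutation matrix $\Pi$ supported on $S$ gives $C=\Pi\otimes\Pi$, by taking $X=Y=g\Pi$ with $g\sim N(0,1)$. In that case $C[B]=\Pi B\Pi^T$ and $\|C\|_F=n$. Hence maximizing $\langle A,C[B]\rangle$ over $\calC(S)$ relaxes the restriction of \eqref{eq:qap} to $S$.

Let $c_0\ge30$ be a universal constant, to be fixed in Section~\ref{sec:compress}, and set
\begin{gather*}
\alpha=\frac{\gamma}{64},\qquad L=\frac{16}{\alpha\gamma^2},\qquad\theta=\min\Big\{\sqrt\epsilon,\frac{\alpha\gamma^2}{228}\Big\},\qquad K=\Big\lceil\frac{c_0L}{\theta^2}\Big\rceil,\qquad\kappa=K^{-18},\\
m=\Big\lceil\frac{32}{\gamma^{2}}\log\frac{4}{\kappa\theta^2}\Big\rceil,\qquad m'=\Big\lceil\frac{384}{\gamma^2}\log n\Big\rceil,\qquad D=\Big\lceil\frac{64K^4}{\gamma}\Big\rceil,\qquad\xi=\min\Big\{\frac{\theta^2}{2},\frac{\gamma}{2D}\Big\}.
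\end{gather*}
Call $C$ \emph{diffuse} if $\|C\|_F\le n/K$. A sequence $\mathbf s=((s_t,s'_t))_{t\le\ell}$ of seed pairs defines the scores
\[
h_{\mathbf s}(k,j)=\frac n\ell\sum_{t=1}^{\ell}\re\big(A_{ks_t}\bar B_{js'_t}\big).
\]
The algorithm runs the following steps for every sequence $\mathbf s$ of $m$ pairs. Ties are broken arbitrarily.
\begin{enumerate}
\item \textbf{Restrict.} For each $j$, put in $S$ the $\lfloor\kappa n\rfloor$ pairs $(k,j)$ with the largest scores $h_{\mathbf s}(k,j)$.
\item \textbf{Remove what diffuse solutions explain.} Let $R$ be the Euclidean projection of $A$ onto
\begin{align}
\{L\,C[B]:\ C\in\calC(S),\ C\text{ diffuse}\}. \label{eq:proj}
\end{align}
\item \textbf{Align the remainder.} Compute
\begin{align}
C^\star=\arg\min\big\{\|C\|_F:\ C\in\calC(S),\ \langle A-R,C[B]\rangle\ge n/L\big\}. \label{eq:minnorm}
\end{align}
Let $\Lambda$ be the set of pairs $(k,j)$ whose row $C^\star_{(k,j),\cdot}$ has norm at least $\sqrt n/(2K^2)$. If \eqref{eq:minnorm} is infeasible, let $\Lambda=\emptyset$.
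\item \textbf{Split.} View $\Lambda$ as a bipartite graph and delete its vertices of degree above $D$. Split what is left into $D$ matchings, by K\H onig's theorem. Extend each matching to a candidate permutation.
\item \textbf{Complete.} If $\Lambda\neq\emptyset$, repeat the following $n(8K^4)^{m'}$ times. Draw a sequence $\mathbf s'$ of $m'$ independent uniform pairs from the set $\Lambda$ of Step 3. Map each $j$ to $\arg\max_k h_{\mathbf s'}(k,j)$. Keep one preimage of each value, and extend the result to a candidate permutation.
\end{enumerate}
Finally, say that $\pi$ \emph{beats} $\pi'$ if $\sum_{j:\pi(j)\ne\pi'(j)}\langle A^\pi_j-A^{\pi'}_j,B_j\rangle>0$. At most one candidate beats every other candidate. If there is one, it is $\hat\pi$. Otherwise $\hat\pi$ is the identity, which we always include as a candidate.

Since $K$ is polynomial in $1/(\gamma\epsilon)$, the running time is as stated in Theorem~\ref{thm:main}. We treat the two semidefinite programs as solved exactly. Their optimality conditions are used with slack, so inverse polynomial accuracy suffices.

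The idea is as follows. In the population calculation of \cite{vwm}, the Birkhoff minimizer leaves the true permutation because a spread-out matrix fits the data better. On a sparse set $S$, spread-out solutions have little power to fit the data. Indeed, $C[B]$ is close to an average of a constant number of samples $YBX^T$. The samples of $X$ and $Y$ are sparse, so they take few bits to describe. If $C$ is diffuse, the linear map that they define has few large singular values, so its output also takes few bits, whatever $B$ is. Step 2 can therefore remove only the compressible part of $A$. The true permutation still explains the remainder, and no diffuse solution does. This forces $C^\star$ to be concentrated, and $\Lambda$ is a list of $O(n)$ pairs that contains most true pairs. Guessing $O(\log n)$ true pairs from such a list takes polynomial time.

\section{Proof of Theorem~\ref{thm:main}}
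The argument holds for any tie-breaking rule, so we may relabel $B$ and assume that $\pi^\star$ is the identity. Write $N=A-P$ and $N'=B-Q$. The set $\calM$ is given by the following lemma, which we prove in Section~\ref{sec:compress}. Note that $\theta^2\le\epsilon$.

\begin{lemma}\label{lem:compress}
There is a set $\calM$ of at most $e^{\theta^2n^2}$ matrices of Frobenius norm at most $\sqrt n$ with the following property. Let $|S|\le\kappa n^2$, let $C\in\calC(S)$ be diffuse, and let $B$ be any complex matrix with $\|B\|_F\le\sqrt n$. If $\|L\,C[B]\|_F\le\sqrt n$, then $\|L\,C[B]-M\|_F\le\theta\sqrt n$ for some $M\in\calM$.
\end{lemma}

The randomness of $A$ and $B$ is used only in the next claim, which is proved in Appendix~\ref{app:conc}.

\begin{claim}\label{claim:conc}
The following hold with probability $1-o(1)$.
\begin{enumerate}
\item[(a)] $|\langle A_k,B_j\rangle-\langle P_k,Q_j\rangle|\le\theta$ for all $k,j$.
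\item[(b)] $\sum_i|\langle M_i,N_i\rangle|\le5\theta n$ and $\sum_i|\langle M_i,N'_i\rangle|\le5\theta n$ for all $M\in\calM$.
\item[(c)] If $(P,Q)$ is rigid, the identity beats every other permutation.
\end{enumerate}
\end{claim}

From now on, fix $A$ and $B$ with these properties. By (a) and \eqref{eq:sep},
\begin{align}
\langle A_i-A_k,B_i\rangle\ge\gamma-2\theta\ge\gamma/2\quad\text{for all separated }i\text{ and all }k\ne i. \label{eq:margin}
\end{align}

\subsection{Part I: Partial Recovery}
The main step is to show that one of the lists misses few true pairs.

\begin{lemma}\label{lem:list}
For some sequence $\mathbf s$ of $m$ pairs, the list $\Lambda$ satisfies
\[
|\Lambda|\le4K^4n\qquad\text{and}\qquad\#\{i:(i,i)\notin\Lambda\}\le\comp(P,Q)+3\alpha n.
\]
\end{lemma}

\begin{proof}
The bound on $|\Lambda|$ holds for every $\mathbf s$, because $\|C^\star\|_F\le n$.

\emph{Choice of seeds.} Let $s_t=s'_t$ be independent and uniform in $[n]$. For separated $i$ and $k\ne i$, the difference $h_{\mathbf s}(i,i)-h_{\mathbf s}(k,i)$ is an average of $m$ independent terms in $[-2,2]$. By \eqref{eq:margin} and Hoeffding's inequality, it is non-positive with probability at most $e^{-m\gamma^2/32}$. If $(i,i)\notin S$, this happens for at least $\lfloor\kappa n\rfloor\ge\kappa n/2$ values of $k$. By Markov's inequality, $(i,i)\notin S$ has probability at most $2e^{-m\gamma^2/32}/\kappa\le\theta^2/2$. Since $u\le\theta^2n/2$, we can fix $\mathbf s$ such that
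\begin{align}
V=\{i:(i,i)\in S\}\quad\text{satisfies}\quad n-|V|\le\theta^2n. \label{eq:V}
\end{align}

\emph{Properties of the projection.} For every $R'$ in the convex set \eqref{eq:proj},
\begin{align}
\langle A-R,R'\rangle\le\langle A-R,R\rangle\le\|A\|_F^2/4\le n/4. \label{eq:vi}
\end{align}
So every diffuse $C\in\calC(S)$ has $\langle A-R,C[B]\rangle\le n/(4L)$, and
\begin{align}
\text{every feasible point of \eqref{eq:minnorm} has }\|C\|_F>n/K. \label{eq:nondiffuse}
\end{align}
Setting the $i$th row of $Y$ to zero preserves \eqref{eq:lift}, does not increase $\|C\|_F$, and sets the $i$th row of $C[B]$ to zero. We may therefore apply the first inequality in \eqref{eq:vi} to $R$ with its $i$th row set to zero. This gives
\begin{align}
\langle A_i-R_i,R_i\rangle\ge0\quad\text{for all }i. \label{eq:row}
\end{align}
In particular $\|A_i-R_i\|^2+\|R_i\|^2\le\|A_i\|^2\le1$, and so $\|R\|_F\le\sqrt n$. Lemma~\ref{lem:compress} now gives $M\in\calM$ with $\|R-M\|_F\le\theta\sqrt n$. Since $\|N\|_F,\|N'\|_F\le2\sqrt n$, Claim~\ref{claim:conc}(b) yields
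\begin{align}
\sum_i e_i\le14\theta n,\quad\text{where }e_i=|\langle R_i,N_i\rangle|+|\langle R_i,N'_i\rangle|. \label{eq:ei}
\end{align}

\emph{The remainder is correlated with $B$.} Call $i$ \emph{good} if
\[
i\in V,\qquad\|P_i-M_i\|>\|P_i-Q_i\|+\gamma,\qquad\|R_i-M_i\|\le\gamma/2,\qquad e_i\le\gamma^2/16.
\]
By \eqref{eq:V}, \eqref{eq:ei} and Markov's inequality, the number of vertices that are not good is at most
\begin{align}
\theta^2n+\comp(P,Q)+\frac{4\theta^2n}{\gamma^2}+\frac{224\theta n}{\gamma^2}\le\comp(P,Q)+2\alpha n. \label{eq:notgood}
\end{align}
A good vertex has $\|P_i-R_i\|\ge\|P_i-Q_i\|+\gamma/2$. Hence
\begin{align*}
\langle A_i-R_i,B_i\rangle&\overset{*}{\ge}\langle P_i-R_i,Q_i\rangle-\theta-|\langle R_i,N'_i\rangle|\\
&=\|P_i-R_i\|^2+\langle P_i-R_i,Q_i-P_i\rangle+\langle P_i-R_i,R_i\rangle-\theta-|\langle R_i,N'_i\rangle|\\
&\overset{**}{\ge}\|P_i-R_i\|\big(\|P_i-R_i\|-\|P_i-Q_i\|\big)-\theta-e_i\ \ge\ \frac{3\gamma^2}{16}-\theta.
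\end{align*}
Here $(*)$ uses Claim~\ref{claim:conc}(a). For $(**)$, note that \eqref{eq:row} gives $\langle P_i-R_i,R_i\rangle\ge-|\langle R_i,N_i\rangle|$.

Write $I_V$ for the diagonal matrix with ones exactly on $V$. By \eqref{eq:V}, the entries of $B_i$ outside $V$ form a vector of norm at most $\theta$. Since $\|A_i-R_i\|\le1$, we obtain
\begin{align}
\langle A_i-R_i,(BI_V)_i\rangle\ge\frac{3\gamma^2}{16}-2\theta\ge\frac{\gamma^2}{8}\quad\text{for all good }i. \label{eq:gain}
\end{align}

\emph{Few good vertices are missed.} Let $U$ be the set of good $i$ with $(i,i)\notin\Lambda$, and suppose that $|U|\ge\alpha n$. Taking $Y=gI_U$ and $X=gI_V$ shows that $C=I_U\otimes I_V$ belongs to $\calC(S)$. By \eqref{eq:gain},
\[
\langle A-R,C[B]\rangle=\langle A-R,I_UBI_V\rangle\ge\alpha\gamma^2n/8=2n/L.
\]
So $C$ is feasible for \eqref{eq:minnorm}. As $C^\star$ is the point of minimum norm in a convex set containing $C$, \eqref{eq:nondiffuse} gives
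\[
\langle C^\star,C\rangle\ge\|C^\star\|_F^2>n^2/K^2.
\]
On the other hand, no pair $(i,i)$ with $i\in U$ is in $\Lambda$, so
\[
\langle C^\star,C\rangle=\sum_{i\in U}\big\langle C^\star_{(i,i),\cdot},I_V\big\rangle\le n\cdot\frac{\sqrt n}{2K^2}\cdot\sqrt n=\frac{n^2}{2K^2}.
\]
This is a contradiction. Thus $|U|<\alpha n$, and the lemma follows from \eqref{eq:notgood}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (Part I)]
If $\comp(P,Q)\le(1-\gamma)n$, the list of Lemma~\ref{lem:list} contains at least $(\gamma-3\alpha)n$ true pairs. On each side, at most $4K^4n/D\le\gamma n/16$ vertices have degree above $D$. At least $\gamma n/2$ true pairs therefore survive the deletion in Step 4. One of the $D$ matchings contains at least $\gamma n/(2D)\ge\xi n$ of them.
\end{proof}

\subsection{Part II: Full Recovery}
\begin{proof}[Proof of Theorem~\ref{thm:main} (Part II)]
Now $\comp(P,Q)\le\alpha n$. For the list of Lemma~\ref{lem:list}, the set $V'=\{i:(i,i)\in\Lambda\}$ has at least $(1-4\alpha)n\ge n/2$ elements. In one repetition of Step 5, all $m'$ pairs are true with probability $(|V'|/|\Lambda|)^{m'}\ge(8K^4)^{-m'}$. Conditionally on this, the seeds are independent and uniform in $V'$.

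The uniform laws on $V'$ and on $[n]$ are at total variation distance at most $4\alpha$. Let $i$ be separated and $k\ne i$. By \eqref{eq:margin}, $h_{\mathbf s'}(i,i)-h_{\mathbf s'}(k,i)$ is then an average of $m'$ independent terms in $[-2,2]$ with mean at least $\gamma/2-16\alpha=\gamma/4$. It is non-positive with probability at most $e^{-m'\gamma^2/128}\le n^{-3}$. By a union bound, each repetition maps all separated vertices correctly with probability at least $(8K^4)^{-m'}/2$. Some repetition does so with probability at least $1-e^{-n/2}$.

In that repetition at most $u$ vertices are mapped wrongly. Each of them displaces at most one correct vertex when preimages are chosen, so the candidate has at most $2u$ errors. If $(P,Q)$ is rigid, then $u=0$ and the candidate is $\pi^\star$. It is selected by Claim~\ref{claim:conc}(c).
\end{proof}

\section{Proof of Lemma~\ref{lem:compress}}\label{sec:compress}
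We bound the Gaussian width of the set of matrices $C[B]$ and deduce a bound on its covering number. Let $\Gamma$ be an $n\times n$ matrix of independent $N(0,1)$ entries, and let $z$ be a standard Gaussian vector. We use three standard facts \cite{blm,vershynin}.
\begin{itemize}
\item[(G1)] $\bbE\|\Gamma\|_2\le2\sqrt n$.
\item[(G2)] If $f_1,\dots,f_p$ are $\ell$-Lipschitz, then $\bbE\max_af_a(z)\le\max_a\bbE f_a(z)+\ell\sqrt{2\log p}$.
\item[(G3)] (Sudakov) If $x_1,\dots,x_p$ are at pairwise distance at least $s$, then $s\sqrt{\log p}\le c_1\bbE\max_a\langle z,x_a\rangle$, where $c_1$ is universal.
\end{itemize}
We fix $c_0=\max\{30,46c_1\}$. The first claim rounds the samples $X$ and $Y$ to a small set of bounded matrices. It is the only place where sparsity is used.

\begin{claim}\label{claim:net}
For each $t\ge1$ there is a set $\calX_t$ of at most $(3et^2/\kappa)^{\kappa n^2}$ matrices of operator norm at most $t$ with the following property. Let $X$ be a centered Gaussian matrix that vanishes outside a set of at most $\kappa n^2$ entries, with $\bbE XX^T\preceq I$ and $\bbE X^TX\preceq I$. Then its nearest point $\hat X$ in $\calX_t$ satisfies $\bbE\|X-\hat X\|_F^2\le9n/t^2$.
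\end{claim}

\begin{proof}
For each set of $\lfloor\kappa n^2\rfloor$ entries, consider the matrices supported on it with Frobenius norm at most $t\sqrt n$. This ball has a $(\sqrt n/t)$-net that contains $0$ and has at most $(3t^2)^{\kappa n^2}$ points. There are at most $(e/\kappa)^{\kappa n^2}$ such sets of entries. Let $\calX_t$ be the image of all these nets under the map $X\mapsto X^\flat$ that truncates the singular values at $t$. This map is the projection onto a convex set, so it is $1$-Lipschitz in Frobenius norm.

Since $(s-t)_+\le s^2/t$, we have $\|X-X^\flat\|_F\le\|X^TX\|_F/t$. So if $\|X\|_F\le t\sqrt n$,
\begin{align}
\|X-\hat X\|_F\le\big(\|X^TX\|_F+\sqrt n\big)/t. \label{eq:round}
\end{align}
If instead $\|X\|_F>t\sqrt n$, then $\|X\|_F^2\le\sqrt n\|X^TX\|_F$ gives $\|X\|_F\le\|X^TX\|_F/t$. As $0\in\calX_t$, \eqref{eq:round} holds again.

Write $X=\sum_ag_aX_a$, with deterministic $X_a$ and independent standard Gaussians $g_a$. By Wick's formula,
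\[
\bbE\|X^TX\|_F^2=\Big\|\sum_aX_a^TX_a\Big\|_F^2+\Big\|\sum_aX_aX_a^T\Big\|_F^2+\sum_{a,b}\Tr\big((X_aX_b^T)^2\big).
\]
The first two terms are at most $n$ each. The third is at most $\sum_{a,b}\|X_aX_b^T\|_F^2$, which equals the first. Thus $\bbE\|X^TX\|_F^2\le3n$, and the claim follows from \eqref{eq:round} and $\sqrt3+1\le3$.
\end{proof}

\begin{claim}\label{claim:width}
We have $\bbE\sup_C\|C^*[\Gamma]\|_F\le23n/K$, where the supremum is over all diffuse $C\in\calC(S)$ and all $S$ with $|S|\le\kappa n^2$.
\end{claim}

\begin{proof}
Let $r=2K^8$. Let $\calF$ be the set of all arrays $\hat C=\frac1r\sum_{a=1}^r\hat Y_a\otimes\hat X_a$ with $\hat X_a\in\calX_K$, $\hat Y_a\in\calX_{K^2}$ and $\|\hat C\|_F\le8n/K$. This set does not depend on $\Gamma$. We first show that, for every $\Gamma$ and every $C$ in the supremum, some $\hat C\in\calF$ satisfies
\begin{align}
\|C^*[\Gamma]-\hat C^*[\Gamma]\|_F\le7\sqrt n\,\|\Gamma\|_2/K. \label{eq:approx}
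\end{align}
Fix $\Gamma\neq0$, and let $(X,Y)$ represent $C$. Let $\hat X$ be the nearest point to $X$ in $\calX_K$, and $\hat Y$ the nearest point to $Y$ in $\calX_{K^2}$. For any $F$ with $\|F\|_F=1$, \eqref{eq:lift} gives $\bbE\|YF\|_F^2\le1$. So Cauchy--Schwarz and Claim~\ref{claim:net} yield
\[
\big\langle F,\bbE[Y^T\Gamma(X-\hat X)]\big\rangle=\bbE\big\langle YF,\Gamma(X-\hat X)\big\rangle\le3\sqrt n\,\|\Gamma\|_2/K.
\]
Also $\bbE\|(Y-\hat Y)^T\Gamma\hat X\|_F\le(3\sqrt n/K^2)\cdot\|\Gamma\|_2\cdot K$. Adding the two bounds,
\begin{align}
\big\|C^*[\Gamma]-\bbE[\hat Y^T\Gamma\hat X]\big\|_F\le6\sqrt n\,\|\Gamma\|_2/K. \label{eq:bias1}
\end{align}
Similarly, using $\bbE\|Y\|_F^2\le n$ and $\|\hat X\|_F\le K\sqrt n$,
\begin{align}
\big\|C-\bbE[\hat Y\otimes\hat X]\big\|_F\le\bbE\big[\|Y\|_F\|X-\hat X\|_F\big]+\bbE\big[\|Y-\hat Y\|_F\|\hat X\|_F\big]\le6n/K. \label{eq:bias2}
\end{align}
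We now use Maurey's sampling argument \cite{pisier}. Let $\hat C$ be the average of $r$ independent copies of $\hat Y\otimes\hat X$. We always have $\|\hat Y\otimes\hat X\|_F\le K^3n$ and $\|\hat Y^T\Gamma\hat X\|_F\le K^3\sqrt n\|\Gamma\|_2$. Therefore
\[
\bbE\left[\frac{\|\hat C-\bbE[\hat Y\otimes\hat X]\|_F^2}{n^2}+\frac{\|\hat C^*[\Gamma]-\bbE[\hat Y^T\Gamma\hat X]\|_F^2}{n\|\Gamma\|_2^2}\right]\le\frac{2K^6}{r}=\frac1{K^2}.
\]
Choose an outcome in which both fractions are at most $K^{-2}$. Since $C$ is diffuse, \eqref{eq:bias2} shows that $\hat C\in\calF$, and \eqref{eq:bias1} gives \eqref{eq:approx}.

Now let $\Gamma$ be random. For $\hat C\in\calF$, the function $\Gamma\mapsto\|\hat C^*[\Gamma]\|_F$ is $K^3$-Lipschitz, and its mean square is $\|\hat C\|_F^2\le(8n/K)^2$. Moreover, as $\kappa=K^{-18}$ and $K\ge30$,
\[
2\log|\calF|\le4r\kappa n^2\log(3eK^4/\kappa)=\frac{8\log(3eK^{22})}{K^{10}}\,n^2\le\frac{n^2}{K^8}.
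\]
By (G2), $\bbE\max_{\hat C\in\calF}\|\hat C^*[\Gamma]\|_F\le9n/K$. By (G1), the right side of \eqref{eq:approx} has mean at most $14n/K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
Consider all matrices $L\,C[B]$ that arise as in the statement, over all $S$, $C$ and $B$. Let $\calM$ be a maximal subset of them with pairwise distances above $\theta\sqrt n$. By maximality, it has the required approximation property. Let $\Gamma,\Gamma'$ be independent copies, so that $\Gamma+\mathrm i\Gamma'$ is a standard Gaussian vector in $\mathbb C^{n\times n}\cong\mathbb R^{2n^2}$. Since $C$ is real and $\|B\|_F\le\sqrt n$,
\[
\langle\Gamma+\mathrm i\Gamma',L\,C[B]\rangle\le L\sqrt n\,\big(\|C^*[\Gamma]\|_F+\|C^*[\Gamma']\|_F\big).
\]
By (G3) and Claim~\ref{claim:width}, $\theta\sqrt n\sqrt{\log|\calM|}\le46c_1Ln^{3/2}/K$. As $K\ge46c_1L/\theta^2$, this gives $\log|\calM|\le\theta^2n^2$.
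\end{proof}

\section{Conclusion and Future Work}
A dense, robustly asymmetric graph can be aligned in polynomial time at any constant noise level, unless a linear number of its rows can be compressed. The reason is that diffuse solutions of the lifted relaxation explain only matrices from a small family. A slight perturbation moves any input away from that family, and no information about eigenvalues or eigenvectors is needed.

Three questions remain. First, the exponent of the running time is far too large for practice, which is why we report no simulations. It would be useful to know whether the seeds can be avoided at small noise. Second, for unweighted graphs the smoothing parameter $\delta$ must be a constant. Sparse graphs have $o(n^2)$ entropy and would need a finer version of Lemma~\ref{lem:compress}. Third, the behavior of the rounded Birkhoff relaxation at nearly constant noise, raised in \cite{vwm,mvvw}, is not settled here.

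\begin{thebibliography}{99}
\bibitem{akm} M.~Anastos, M.~Kwan, and B.~Moore. Smoothed analysis for graph isomorphism. In \emph{STOC}, 2025.
\bibitem{afk} S.~Arora, A.~Frieze, and H.~Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. \emph{Math. Program.}, 92:1--36, 2002.
\bibitem{akkv} V.~Arvind, J.~K\"obler, S.~Kuhnert, and Y.~Vasudev. Approximate graph isomorphism. In \emph{MFCS}, 2012.
\bibitem{bs} A.~Blum and J.~Spencer. Coloring random and semi-random $k$-colorable graphs. \emph{J. Algorithms}, 19:204--234, 1995.
\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{cr} S.~Chai and M.~Z. R\'acz. Efficient graph matching for correlated stochastic block models. In \emph{NeurIPS}, 2024.
\bibitem{dgnn} A.~Dahan, M.~Grohe, D.~Neuen, and T.~Novotn\'y. Robust graph isomorphism, quadratic assignment and VC dimension. arXiv:2604.12584, 2026.
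\bibitem{dfw} J.~Ding, Y.~Fei, and Y.~Wang. Efficiently matching random inhomogeneous graphs via degree profiles. arXiv:2310.10441, 2023.
\bibitem{dl1} J.~Ding and Z.~Li. A polynomial time iterative algorithm for matching Gaussian matrices with non-vanishing correlation. arXiv:2212.13677, 2022.
\bibitem{dl2} J.~Ding and Z.~Li. A polynomial-time iterative algorithm for random graph matching with non-vanishing correlation. arXiv:2306.00266, 2023.
\bibitem{fmwx} Z.~Fan, C.~Mao, Y.~Wu, and J.~Xu. Spectral graph matching and regularized quadratic relaxations I: Algorithm and Gaussian analysis. \emph{Found. Comput. Math.}, 23, 2023.
\bibitem{grs} J.~Gaudio, M.~Z. R\'acz, and A.~Sridhar. Average-case and smoothed analysis of graph isomorphism. \emph{Ann. Appl. Probab.}, 35, 2025.
\bibitem{gowers} W.~T. Gowers. Decompositions, approximate structure, transference, and the Hahn--Banach theorem. \emph{Bull. Lond. Math. Soc.}, 42:573--606, 2010.
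\bibitem{hjll} D.~Huang, A.~Jiao, S.~Li, and Z.~Li. Graph matching in random geometric graphs I: Efficient algorithms. arXiv:2610.16675, 2026.
\bibitem{kkk} S.~Karmalkar, A.~Klivans, and P.~Kothari. List-decodable linear regression. In \emph{NeurIPS}, 2019.
\bibitem{li} Z.~Li. Robust random graph matching in dense graphs via an approximate message passing type algorithm. arXiv:2412.16457, 2024.
\bibitem{mwxy} C.~Mao, Y.~Wu, J.~Xu, and S.~H. Yu. Random graph matching at Otter's threshold via counting chandeliers. In \emph{STOC}, 2023.
\bibitem{mvvw} L.~Massouli\'e, S.~M. Varma, L.~Vassaux, and I.~Waldspurger. Phase transition in convex relaxations for graph alignment. arXiv:2606.15581, 2026.
\bibitem{nrv} A.~Naor, O.~Regev, and T.~Vidick. Efficient rounding for the noncommutative Grothendieck inequality. \emph{Theory Comput.}, 10:257--295, 2014.
\bibitem{pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
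\bibitem{ry} P.~Raghavendra and M.~Yau. List decodable learning via sum of squares. In \emph{SODA}, 2020.
\bibitem{st} D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{J. ACM}, 51:385--463, 2004.
\bibitem{vwm} S.~M. Varma, I.~Waldspurger, and L.~Massouli\'e. Graph alignment via Birkhoff relaxation. arXiv:2503.05323, 2025.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{zkrw} Q.~Zhao, S.~E. Karisch, F.~Rendl, and H.~Wolkowicz. Semidefinite programming relaxations for the quadratic assignment problem. \emph{J. Comb. Optim.}, 2:71--109, 1998.
\end{thebibliography}

\appendix
\section{Smoothed Inputs}\label{app:cor}
The following lemma checks the hypotheses of Theorem~\ref{thm:main} for random $P$. In each application, we then use the theorem conditionally on $(P,Q)$.

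\begin{lemma}\label{lem:smooth}
Fix $v,t,\gamma\in(0,1/2]$, and let $\epsilon=2^{-15}\gamma t^2$. Let $\calM$ be a fixed set of at most $e^{\epsilon n^2}$ matrices. Let $P$ be a random symmetric matrix with zero diagonal and entries of modulus at most $n^{-1/2}$. Suppose that, in some fixed order, each entry above the diagonal has variance at least $v/n$ conditionally on the earlier ones. Set $w=2v$ if these entries are independent, and $w=v$ otherwise. With probability $1-o(1)$:
\begin{enumerate}
\item[(i)] for every $M\in\calM$, fewer than $\gamma n/128$ rows satisfy $\|P_i-M_i\|^2\le v-t$;
\item[(ii)] $\sum_{i\in U_\pi}\|P_i-P_i^\pi\|^2\ge(w-t)|U_\pi|$ for all $\pi$, and $\|P_i-P_k\|^2\ge w-t$ for all $i\ne k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Projecting the entries of $M$ onto the disc of radius $n^{-1/2}$ only decreases the distances, so assume that they lie in it. Fix $M$ and a set $U$ of at least $\gamma n/128$ rows. Group the off-diagonal terms of $\sum_{i\in U}\|P_i-M_i\|^2$ according to the entry of $P$ that they involve. There are at most $n|U|$ groups, each with value in $[0,8/n]$. Their conditional means add up to at least $v|U|(n-1)/n$. By the Azuma--Hoeffding inequality, for large $n$ the sum is at most $(v-t)|U|$ with probability at most $e^{-t^2n|U|/128}\le e^{-2\epsilon n^2}$. A union bound over $M$ and $U$ proves (i).

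(ii) Fix $\pi$, and consider the terms $|P_{ij}-P_{\pi(i)\pi(j)}|^2$ with $i\in U_\pi$ and $j\notin\{i,\pi(i)\}$. There are $(n-2)|U_\pi|$ of them. Each is at most $4/n$ and involves two distinct entries. At most $n|U_\pi|$ entries are involved, each in at most four terms.

In the independent case each term has mean at least $2v/n$, and we apply McDiarmid's inequality. In the general case, assign each term to the later of its two entries. Its conditional mean is then at least $v/n$, and we apply the Azuma--Hoeffding inequality. In both cases the sum is below $(w-t/2)|U_\pi|$ with probability $e^{-\Omega(t^2n|U_\pi|)}$. At most $n^k$ permutations move exactly $k$ vertices, so a union bound gives the first inequality with $t/2$ in place of $t$. If $\pi$ is the transposition of $i$ and $k$, its left side is $2\|P_i-P_k\|^2+O(1/n)$. This gives the second inequality.
\end{proof}

\begin{remark}
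Part (i) fails with probability $e^{-\Omega(n^2)}$. It therefore survives conditioning on any event of probability $e^{-o(n^2)}$, such as the regularity of a dense Erd\H os--R\'enyi graph. For such laws, only rigidity remains to be checked.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:gauss}}
We wrap the entries around a circle. For $\omega>0$, the function $\psi(x)=n^{-1/2}e^{\mathrm i\omega\sqrt nx}$ is $\omega$-Lipschitz. Apply it to the off-diagonal entries of both observed matrices, and set the diagonals to zero. Conditionally on $(A,E)$, the new matrices follow the model \eqref{eq:model} with
\[
P=\psi(A),\qquad Q=e^{-\omega^2\sigma^2/2}\,\psi(A+E).
\]
Hence $\|P_i-Q_i\|\le\tau_0:=\omega\tau+\omega^2\sigma^2/2$ for all $i$. Whatever $A_0$ is, the entries of $P$ above the diagonal are independent with variance $v/n$, where $v=1-e^{-\omega^2}$. As $\omega\to0$ we have $\tau_0/\sqrt v\to\tau<1/\sqrt2$. So we can fix a small $\omega$, and then small $t$ and $\gamma$, such that $d_0=\sqrt{2v-t}$ satisfies
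\[
d_0(d_0-2\tau_0)\ge2\gamma\qquad\text{and}\qquad(\tau_0+\gamma)^2\le v-t.
\]
Take $\epsilon$ from Lemma~\ref{lem:smooth} and $\calM$ from Theorem~\ref{thm:main}. Part (i) of the lemma gives $\comp(P,Q)\le\gamma n/128$.

All rows of $P$ and $P^\pi$ have the same norm. So if $x$ is $P_k$ or $P_i^\pi$, then
\[
2\langle P_i-x,Q_i\rangle=\|P_i-x\|^2+2\langle P_i-x,Q_i-P_i\rangle\ge\|P_i-x\|^2-2\tau_0\|P_i-x\|.
\]
The function $d\mapsto d(d-2\tau_0)$ is increasing for $d\ge d_0$. Part (ii) of the lemma thus gives \eqref{eq:sep}. Summing over $i\in U_\pi$ and using Cauchy--Schwarz, it also gives \eqref{eq:rigid}. Theorem~\ref{thm:main} now applies. \qed

\subsection{Proof of Corollary~\ref{cor:graph}}
Encode each observed edge indicator $x$ as $(x-(q_0+q_1)/2)/\sqrt n$, and use a zero diagonal. Conditionally on $G$ and $H$, this is the model \eqref{eq:model}. The off-diagonal entries of $P$ and $Q$ are $\pm c/\sqrt n$, where $c=(q_1-q_0)/2$, and their signs encode $G$ and $H$. Lemma~\ref{lem:smooth} applies with $v=4c^2\delta(1-\delta)$. The assumption on $\beta$ says that
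\[
\|P_i-Q_i\|^2\le\tau_0^2:=4c^2\beta<w/2\le v.
\]
Squared distances between rows are proportional to Hamming distances, up to an error $O(1/n)$ caused by the diagonal. They therefore obey the triangle inequality up to this error. For $x$ equal to $P_k$ or $P_i^\pi$, we get
\begin{align}
2\langle P_i-x,Q_i\rangle=\|x-Q_i\|^2-\|P_i-Q_i\|^2\ge\|P_i-x\|^2-2\|P_i-Q_i\|^2-O(1/n). \label{eq:hamming}
\end{align}
Choose $t$ and $\gamma$ so that $w-t-2\tau_0^2>2\gamma$ and $(\tau_0+\gamma)^2\le v-t$. By Lemma~\ref{lem:smooth} and \eqref{eq:hamming}, with probability $1-o(1)$ the pair $(P,Q)$ is rigid and $\comp(P,Q)\le\gamma n/128$. Theorem~\ref{thm:main} applies. \qed

\subsection{Proof of Corollary~\ref{cor:edit}}
Use the same encoding with $q_0=0$ and $q_1=1$. Then $A=P$ and $B^\circ=Q$, and $c=1/2$. Set $v=\delta(1-\delta)$ and $t=\gamma=v/8$. Suppose that $G$ satisfies the conclusions of Lemma~\ref{lem:smooth}, which do not involve $H$. We run the algorithm and return the candidate with the fewest mismatches.

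Let $\pi^\star$ be an optimal bijection. Call a vertex \emph{heavy} if it lies in more than $vn/4$ pairs mismatched by $\pi^\star$. The number of heavy vertices is $u'\le8\ed(G,H)/(vn)$. Every other vertex has $\|P_i-Q_i\|^2\le v/4$. It is separated by \eqref{eq:hamming}, and it satisfies $(\|P_i-Q_i\|+\gamma)^2\le v-t$. Thus $u\le u'$ and $\comp(P,Q)\le u'+\gamma n/128$.

Let $\xi'=\min\{\xi,\gamma/128\}$. If $u'\le\xi'n$, Theorem~\ref{thm:main} gives a candidate that differs from $\pi^\star$ on at most $2u'$ vertices. Its number of mismatches is at most $\ed(G,H)+2u'n\le(1+16/v)\ed(G,H)$. If $u'>\xi'n$, then $\ed(G,H)\ge v\xi'n^2/8$, and every bijection is within a factor $4/(v\xi')$ of the optimum. \qed

\subsection{Proof of Corollary~\ref{cor:count}}
Use the same encoding, now with $Q=P$. For $i\ne k$ we have $\langle P_i-P_k,P_i\rangle=\|P_i-P_k\|^2/2\ge2c^2\beta-O(1/n)$. So all vertices are separated if $\gamma\le c^2\beta$. Take $\gamma$ also small enough that $[n]^2$ has at most $e^{\epsilon n^2/2}$ subsets of size at most $(\gamma+\gamma^2/c^2)n^2$. Apply Theorem~\ref{thm:main} with parameters $\gamma$ and $\epsilon/2$.

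It remains to count the graphs with $\comp(P,P)>(1-\gamma)n$. For such a graph, some $M\in\calM$ has $\|P_i-M_i\|\le\gamma$ for all but $\gamma n$ rows. In each row where this holds, $P_{ij}$ and $\re M_{ij}$ have different signs for at most $\gamma^2n/c^2$ indices $j\neq i$, counting $0$ as positive. The graph is thus determined by $M$ and a set of at most $(\gamma+\gamma^2/c^2)n^2$ positions. There are at most $e^{\epsilon n^2}$ choices. \qed

\subsection{Optimality of the Thresholds}\label{app:sharp}
Let $\pi$ be the transposition of $1$ and $2$. Suppose the adversary makes the edited matrix invariant under $\pi$. Then $\pi^\star$ and $\pi\circ\pi^\star$ give the same law of observations, and no estimator succeeds with probability above $1/2$ for both.

In Corollary~\ref{cor:gauss}, take $A_0=0$ and $E=(A^\pi-A)/2$. With probability $1-o(1)$, the first two rows of $E$ have norm $1/\sqrt2+o(1)$ and the others have norm $o(1)$.

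In Corollary~\ref{cor:graph}, let the edges of $G$ be independent with probability $\delta$. With probability $1-o(1)$, vertices $1$ and $2$ disagree on $(2\delta(1-\delta)+o(1))n$ other vertices. The adversary removes half of these disagreements by editing at vertex $1$, and the other half by editing at vertex $2$. This changes at most $(\delta(1-\delta)+o(1))n$ pairs at each vertex.

\section{Proof of Claim~\ref{claim:conc}}\label{app:conc}
(a) The inner product $\langle A_k,B_j\rangle$ is a sum of $n$ independent terms in $[-1/n,1/n]$, and its mean is $\langle P_k,Q_j\rangle$. By Hoeffding's inequality and a union bound, (a) fails with probability at most $2n^2e^{-\theta^2n/2}$.

(b) Fix $M\in\calM$ and signs $d_1,\dots,d_n$. The sum $\sum_id_i\langle M_i,N_i\rangle$ has one independent centered term for each $i\le j$. That term is bounded by $2n^{-1/2}(|M_{ij}|+|M_{ji}|)$ if $i<j$, and by $2n^{-1/2}|M_{ii}|$ if $i=j$. The squares of these bounds add up to at most $8\|M\|_F^2/n\le8$. By Hoeffding's inequality, the sum exceeds $5\theta n$ with probability at most $e^{-25\theta^2n^2/16}$. The same holds for $N'$. There are at most $2^ne^{\theta^2n^2}$ choices of the signs and of $M$, so (b) fails with probability $o(1)$.

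(c) Fix $\pi$ other than the identity. By \eqref{eq:rigid}, the sum $\sum_{i\in U_\pi}\langle A_i-A_i^\pi,B_i\rangle$ has mean at least $\gamma|U_\pi|$. It depends only on the entries of $A$ and $B$ with an index in $U_\pi$, hence on at most $2n|U_\pi|$ independent variables. Changing one of them changes the sum by at most $8/n$. By McDiarmid's inequality, the sum is non-positive with probability at most $e^{-\gamma^2n|U_\pi|/64}$. Therefore (c) fails with probability at most $\sum_{k\ge2}n^ke^{-\gamma^2nk/64}=o(1)$. \qed

\end{document}
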